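# No-regret Learning against Arbitrary Opponents in Discounted Markov Games: A Polynomial-time Algorithm and a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

No-regret learning against an arbitrary opponent in a Markov game is usually set aside as computationally intractable. We show that it is attainable under discounting, and we determine its exact price. Suppose that each player has at most $N$ actions, the discount factor is $\gamma$, and the MDP induced by the opponent is revealed after each of $T$ episodes. Our algorithm runs in polynomial time and has regret $\widetilde O(T^\beta/(1-\gamma))$, where
$$\beta=\max\Big\{\frac12,\ 1-\frac{\ln(1/\gamma)}{\ln N}\Big\}.$$
The bound does not depend on the number of states, and it holds against all history-dependent policies. For this benchmark the exponent is unconditionally optimal. Under a hardness assumption for sparse noisy linear equations, it is also optimal among polynomial-time algorithms that only compete with stationary policies. Efficient $\sqrt T$ regret thus has a sharp threshold at $\gamma=N^{-1/2}$. We also obtain a polynomial-time algorithm that is *no-regret* in addition to being *rational*, *agnostic*, *symmetric* and *last-iterate convergent*.

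## 1 Introduction

A decentralized learning algorithm has to serve its player whatever the other player does. Bowling and Veloso (2001) ask for two guarantees. The algorithm should be *convergent*, reaching a Nash equilibrium when both players use it. It should also be *rational*, reaching a best response when the opponent is stationary. For discounted two-player zero-sum Markov games, Wei, Lee, Zhang and Luo (2021) obtain both with finite-time last-iterate rates. Their algorithm, based on Optimistic Gradient Descent/Ascent (OGDA), treats the players symmetrically and is agnostic to the opponent's actions.

These two guarantees cover two kinds of opponent. In matrix games one expects more, namely no regret against *every* opponent. Wei et al. raise this stronger notion of rationality in a footnote and put it aside because of known hardness results. Much of the later work on arbitrary opponents accordingly compares the learner with the value of the game or a refinement of it.

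Those hardness results rely on a growing horizon, and they leave open what happens at a given discount factor. Truncation does not settle the matter. Average regret $\varepsilon$ requires looking $h\approx\log(1/\varepsilon)/(1-\gamma)$ steps ahead, and a game with $S$ states can have more than $S^h$ histories of that length. This is superpolynomial even with two actions and $\gamma=1/2$.

Our main contribution is a polynomial-time no-regret algorithm whose exponent $\beta$ depends only on $\gamma$ and $N$, together with matching lower bounds. The degree of the polynomial is an absolute constant. As far as we know, this is the first polynomial-time algorithm for general discounted Markov games with regret $\mathrm{poly}(S)\,T^{1-\Omega(1)}$ for fixed $\gamma$ and $N$. We also determine the exponent when the learner sees only its own trajectory. The table gives the optimal exponent of $T$ in the regret against stationary policies, with factors polynomial in $S$ allowed.

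| Feedback | Unlimited computation | Polynomial time |
|---|---|---|
| Induced MDP | $1/2$ (known) | $\beta$ (Theorems 1 and 2) |
| Trajectory | $\beta$ (Theorem 4) | $1$ (Theorem 4) |

The lower bounds in the last column are conditional on Assumption 1. Finally, Theorem 5 adds the no-regret guarantee to the algorithm of Wei et al. while keeping its convergence guarantees.

Our algorithm is smooth fictitious play over history-dependent policies, with entropy measured against a uniformly random opponent. The reason it works is that nature's randomness, although it creates many histories, is the same in every episode. Only the opponent's influence has to be learned, and that influence changes the probability of a transition by a factor of at most $N$. A multilevel Monte Carlo procedure then computes each action without building the tree of histories.

### 1.1 Related Work

When the opponent controls only the losses, efficient $\sqrt T$ regret is classical (Even-Dar et al., 2009). When it also affects transitions, Jin et al. (2023) obtain regret that grows with the total corruption of the transitions, which can be linear in $T$ here. Last-iterate convergence has been extended to bandit feedback (Cai et al., 2023; Zhang, 2026), without a guarantee against the best policy in hindsight. We now compare with the closest results.

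**Comparison with hardness results (Abbasi-Yadkori et al., 2013; Radanovic et al., 2019; Bai et al., 2020; Liu et al., 2022).** These works rule out efficient algorithms with regret $\mathrm{poly}(S,\text{horizon})\,T^{1-c}$ for a constant $c>0$. This is consistent with our result, since $\beta\to1$ as $\gamma\to1$. Our lower bound holds at each fixed $\gamma$ and identifies the exponent. Deriving sample lower bounds for efficient learners from random constraint satisfaction goes back to Daniely et al. (2013); see also Barak and Moitra (2016).

**Comparison with exponential weights over policies (Abbasi-Yadkori et al., 2013; Liu et al., 2022).** These algorithms give $\sqrt T$ regret against Markov policies in time exponential in $S$. Liu et al. also prove a lower bound exponential in the horizon for history-dependent comparators. Theorem 2(i) is a discounted counterpart of that bound.

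**Comparison with tree-form regret minimization (Zinkevich et al., 2007; Hoda et al., 2010).** Our regularizer is a dilated entropy. On the explicit tree, these methods can afford only depth $O(1+\log T/\log S)$ in polynomial time, so their exponent tends to $1$ as $S$ grows. Sparse sampling (Kearns et al., 2002) removes the dependence on $S$ but takes quasi-polynomial time. We use multilevel Monte Carlo (Giles, 2008), in the manner developed for Bellman equations by Beck et al. (2023) and for nested expectations by Syed and Wang (2023).

**Comparison with value-based regret (Tian et al., 2021; Liu et al., 2026).** These works have polynomial dependence on the horizon under trajectory feedback, but their benchmarks are weaker than the best policy in hindsight. The statistical lower bound in Theorem 4 adapts the combination lock of Tian et al.

## 2 Preliminaries

A game consists of a set $\mathcal S$ of $S$ states, action sets $\mathcal A$ and $\mathcal B$, a loss $\sigma(s,a,b)\in[0,1]$ paid by Player 1 to Player 2, a transition kernel $p(s'|s,a,b)$, an initial distribution $\rho$, and a discount factor $\gamma\in(0,1)$. Player 1 is the learner, and we assume $|\mathcal A|\ge2$. We write
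$$N=\max\{|\mathcal A|,|\mathcal B|\},\qquad H=\frac1{1-\gamma},\qquad \alpha=\frac{\ln(1/\gamma)}{\ln N},\qquad \beta=\max\{1/2,\,1-\alpha\}.$$

A *history* of depth $|u|=j$ is a sequence $u=(s_0,a_0,\dots,a_{j-1},s_j)$. Its extension by an action and a state is written $uas'$. A policy $\pi$ maps histories to distributions on $\mathcal A$, and is *stationary* if it depends only on the last state. Against a stationary policy $y$ of the opponent, its value is
$$V(\pi,y)=\mathbb E\sum_{j\ge0}\gamma^j\sigma(s_j,a_j,b_j).$$
We write $V^h$ for the sum over $j<h$, so that $0\le V-V^h\le\gamma^hH$.

In episode $t=1,\dots,T$, the learner plays a policy $\pi_t$ and the opponent plays an arbitrary stationary policy $y_t$. The learner therefore faces the *induced MDP*
$$\sigma_t(s,a)=\mathbb E_{b\sim y_t^s}\,\sigma(s,a,b),\qquad p_t(s'|s,a)=\mathbb E_{b\sim y_t^s}\,p(s'|s,a,b).$$
With *full information*, this MDP is revealed after the episode. With *trajectory feedback*, the learner sees only the states, its own actions and its losses, for as many steps as it wishes. The regret is
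$$\sum_{t=1}^TV(\pi_t,y_t)-\inf_\pi\sum_{t=1}^TV(\pi,y_t).$$
We denote it by $\mathrm{Reg}^{\rm all}_T$ when the infimum is over all policies, and by $\mathrm{Reg}^{\rm stat}_T$ when it is over stationary policies. Clearly $\mathrm{Reg}^{\rm stat}_T\le\mathrm{Reg}^{\rm all}_T$.

Fix $\gamma$ and $N$. A learner, which is given $T$, *has exponent* $\theta$ if there is a constant $c$ such that
$$\mathbb E\,\mathrm{Reg}^{\rm stat}_T\le cS^cT^\theta$$
for every $T$, every game with discount $\gamma$ and $N$ actions per player, and every sequence $y_1,\dots,y_T$ fixed in advance. The *optimal exponent* of a class of learners is the infimum of such $\theta$. Polynomial time means polynomial in $T$ and the size of the input.

**Reference kernel.** We use a kernel $\bar p$ and a number $\kappa\ge1$ such that, for all $t,s,a$,
$$\sum_{s'}\frac{p_t(s'|s,a)^2}{\bar p(s'|s,a)}\le\kappa, \tag{1}$$
with the convention $0/0=0$. This is no restriction. The kernel $\bar p$ induced by a uniformly random opponent satisfies $p_t\le|\mathcal B|\,\bar p$, and hence (1) holds with $\kappa=|\mathcal B|\le N$. We call it the *uniform reference*. We only consider histories whose transitions have positive probability under $\bar p$, since no others occur.

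**Sparse noisy linear equations.** Let $n$ be a power of two and let $q\in\{2,n\}$. An equation consists of independent uniform indices $i_1,\dots,i_k\in[n]$, independent uniform coefficients $c_1,\dots,c_k\in\mathbb F_q\setminus\{0\}$, and a right-hand side $z$. In the *null* distribution, $z$ is uniform in $\mathbb F_q$. In the *planted* distribution, all equations share a uniform secret $\zeta\in\mathbb F_q^n$, and
$$z=\sum_{r=1}^kc_r\zeta_{i_r}+e.$$
The noise $e$ is drawn independently for each equation. It is zero with probability $1/2$ and uniform otherwise.

**Assumption 1 ($\mathrm{LIN}(q)$).** For every $\delta\in(0,1)$ there are arbitrarily large $k$ with the following property. Given $\lfloor(qn)^{(1-\delta)k/2}\rfloor$ equations, no randomized $\mathrm{poly}(n)$-time algorithm distinguishes the two distributions with advantage at least $1/8$ for all large $n$.

$\mathrm{LIN}(2)$ is the standard hypothesis on noisy $k$-XOR, in the line of Feige (2002) and Alekhnovich (2003). $\mathrm{LIN}(n)$ is its large-field analogue and has been studied less. It is consistent with the refutation algorithm of Kocurek and Manohar (2025), which needs about $n(qn)^{k/2-1}$ equations to run in polynomial time. Appendix H shows that no linear test violates it. Our upper bounds use neither assumption.

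## 3 Algorithm and Main Results

The value is linear in a history-dependent policy when that policy is written in sequence form. It is therefore natural to play a regularized best response to all past opponents. For a history $u$ of depth $j$, define the likelihood ratio
$$L_\tau(u)=\prod_{i<j}\frac{p_\tau(s_{i+1}|s_i,a_i)}{\bar p(s_{i+1}|s_i,a_i)},$$
which measures how well the opponent of episode $\tau$ explains $u$. At depth $j$ we use the temperature $\lambda_j=H\sqrt{\kappa^jT}$ and the soft minimum
$$\operatorname{smin}_j(v)=-\lambda_j\ln\Big(\frac1{|\mathcal A|}\sum_ae^{-v(a)/\lambda_j}\Big).$$

Fix a depth $h$, and let $\Phi_t(u)=0$ when $|u|=h$. For a history $u$ of depth $j<h$ ending in $s$, define
$$
\begin{aligned}
Q_t(u,a)&=\sum_{\tau\le t}L_\tau(u)\sigma_\tau(s,a)+\gamma\,\mathbb E_{s'\sim\bar p(\cdot|s,a)}\Phi_t(uas'),\\
\Phi_t(u)&=\operatorname{smin}_j\big(Q_t(u,\cdot)\big).
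\end{aligned}\tag{2}
$$
The ideal policy for episode $t$ is
$$\pi_t^\circ(a|u)\propto\exp\big(-Q_{t-1}(u,a)/\lambda_j\big).$$
Solving (2) exactly is too expensive. Algorithm 1 instead estimates $Q_{t-1}(u,\cdot)$ at the histories it actually visits.

> **Algorithm 1: Multilevel Smooth Fictitious Play**
>
> **Parameters:** $T$, $h$, $\bar p$, $\kappa$, and $M=\big\lceil\log_2\big(h\,(5\kappa\sqrt{|\mathcal A|})^h\,T^{3/2}\big)\big\rceil$.
>
> **In episode $t$, at a history $u$ of depth $j$:** if $j\ge h$, play a fixed action. Otherwise compute $\widehat Q_M(u,\cdot)$ and play $a$ with probability proportional to $\exp(-\widehat Q_M(u,a)/\lambda_j)$.
>
> **Subroutine $\widehat\Phi_m(u)$:** return $0$ if $m=0$ or $|u|=h$. Otherwise return $\operatorname{smin}_{|u|}(\widehat Q_m(u,\cdot))$.
>
> **Subroutine $\widehat Q_m(u,a)$:** let $s$ be the last state of $u$. For $i=1,\dots,m$, let $Y_i$ be the average of $16^{m-i}$ independent copies of
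> $$\widehat\Phi_i(uas')-\widehat\Phi_{i-1}(uas'),\qquad s'\sim\bar p(\cdot|s,a).$$
> The two terms of a copy share $s'$, and every recursive call uses fresh randomness. Return
> $$\sum_{\tau<t}L_\tau(u)\sigma_\tau(s,a)+\gamma\sum_{i=1}^mY_i.$$

Our main results are an upper bound and a matching lower bound.

**Theorem 1 (No regret in polynomial time).** *Assume full information, and let $T\ge2$ and $h\ge1$. For every sequence of opponents satisfying (1), even an adaptively chosen one, Algorithm 1 guarantees*
$$\mathrm{Reg}^{\rm all}_T\le2H\sqrt T\,\ln|\mathcal A|\sum_{j<h}(\gamma\sqrt\kappa)^j+\gamma^hHT+H. \tag{3}$$
*It uses $(|\mathcal A|\kappa)^{O(h)}T^{O(1)}$ arithmetic operations, table look-ups and samples from $\bar p$. In particular, in every game, the uniform reference with $\kappa=N$ and $h=\lceil\log_NT\rceil$ gives*
$$\mathrm{Reg}^{\rm all}_T\le4H\ln(NT)\,T^\beta$$
*with $(NT)^{O(1)}$ operations. All implied constants are absolute.*

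**Theorem 2 (Optimality).** *Fix $\gamma\in(0,1)$ and $N\ge2$. The following hold with full information, even if the learner knows the game and sees the opponent's past actions.*

*(i) If a learner guarantees $\mathbb E\,\mathrm{Reg}^{\rm all}_T\le cS^cT^\theta$, then $\theta\ge\beta$, whatever its running time.*

*(ii) Under $\mathrm{LIN}(n)$, every polynomial-time learner has exponent at least $\beta$, even against stationary policies. Under $\mathrm{LIN}(2)$, it has exponent at least $\max\{1/2,\,1-2\alpha\}$.*

We have $\beta=1/2$ exactly when $\gamma^2N\le1$. Above this threshold, regret $\mathrm{poly}(S)\,\widetilde O(\sqrt T)$ against stationary policies remains statistically possible, but under $\mathrm{LIN}(n)$ no efficient learner attains it. With two actions, the threshold is $\gamma\approx0.707$, and $\gamma=0.9$ gives $\beta\approx0.848$.

Bound (3) improves when the opponent has limited influence on the transitions. If $\kappa\le1/\gamma$, then $h=\lceil H\ln T\rceil$ gives regret $O(H^2\sqrt T\ln|\mathcal A|)$, in polynomial time for fixed $\gamma$ and $|\mathcal A|$.

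### 3.1 Estimation

The algorithm does not need exact feedback, nor prior knowledge of the reference.

**Proposition 3.** *(i) Suppose that the uniform reference is known, and that each $\sigma_t(s,a)$ and $p_t(\cdot|s,a)$ is revealed with error at most $\varepsilon$, the latter in $\ell_1$ norm. Then the second bound of Theorem 1 is achievable with an additional term $2\varepsilon H^2T$.*

*(ii) With exact feedback and no knowledge of $p$ or $\bar p$, that bound is achievable in polynomial time up to a factor $\mathrm{poly}(S,N,\log T)$.*

By (i), it suffices to draw polynomially many samples from each induced MDP. A single trajectory is a different matter.

**Theorem 4 (Trajectory feedback).** *Fix $\gamma\in(0,1)$ and $N\ge2$. With trajectory feedback and unlimited computation, the optimal exponent is $\beta$. Under $\mathrm{LIN}(2)$, the optimal exponent of polynomial-time learners is $1$.*

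### 3.2 Rationality and Convergence

The no-regret property is compatible with the guarantees of Wei et al. (2021).

**Theorem 5.** *Assume full information and $\gamma\ge1/2$. There is an algorithm, the same for both players, that uses only the player's induced MDPs and uniform reference. It performs $\mathrm{poly}(S,N,H,T)$ arithmetic operations in the first $T$ episodes and has the following properties.*

*(i) Against any opponent and for every $T\ge2$,*
$$\mathrm{Reg}^{\rm all}_T=O\big(HT^\beta\log(NT)\big)+\mathrm{poly}(S,N,H)\sqrt{T\log T}.$$

*(ii) In self-play, the policies played in episode $t$ are stationary, and their squared distance to the set of Nash equilibria is $O(1/t)$.*

*(iii) Against a fixed stationary opponent, the squared distance to the set of best responses is $O(1/t)$.*

*The constants in (ii) and (iii) depend on the game, as in Wei et al. (2021).*

## 4 Analysis Overview

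For one state and one step, $\pi^\circ_t$ is exponential weights. Its usual analysis compares the increments of a soft minimum with the learner's losses. We run this argument along the tree, taking expectations under the reference kernel.

**Step 1 (Appendix A): Bounding the increments.** Episode $t$ raises $Q(u,a)$ by at most $HL_t(u)$. This bound does not grow with the remaining depth, because $L_t$ is a martingale under $\bar p$.

**Step 2 (Appendix B): Regret of the ideal policies.** The instability at $u$ is of order $H^2L_t(u)^2/\lambda_j$. Under $\bar p$, the second moment of $L_t$ at depth $j$ is at most $\kappa^j$, however many histories there are. Depth $j$ therefore contributes about $\gamma^jH\sqrt{\kappa^jT}$. The threshold is the point where this series stops converging.

**Step 3 (Appendix C): Estimating the ideal policies.** Using accurate estimates at every sampled successor would cost $T^{\Theta(h)}$. The subroutine instead takes many samples of crude estimates and few samples of accurate corrections. Each extra depth then multiplies the error and the cost by a factor that does not depend on the target accuracy.

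**Combining all steps (Appendix D).** A coupling shows that the sampled trajectory differs from the ideal one with probability at most $1/T$.

**Obtaining the lower bounds (Appendix E).** In one game with $\mathrm{poly}(n)$ states, the opponent can name $k$ variables in about $k\log_Nn$ steps while the learner writes down their values. Discounting scales the final loss by about $n^{-\alpha k}$. A stationary policy can store the secret of the linear system, but an efficient learner cannot exploit it during $T\approx n^k$ episodes. The regret is therefore about $T^{1-\alpha}$.

## 5 Conclusion and Future Directions

We have shown that no-regret learning in discounted Markov games is possible in polynomial time, that it is compatible with last-iterate convergence, and that under $\mathrm{LIN}(n)$ its optimal exponent is $\beta$.

Several questions remain. Our lower bounds give both players $N$ actions, and a better exponent may be possible when the learner has fewer actions than the opponent. It would be valuable to derive the exact exponent from $\mathrm{LIN}(2)$ alone. The degree of our running time is large, and we have not tried to reduce it. Finally, our protocol is episodic, and the analogous problem on a single trajectory is open.

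## References

- Y. Abbasi-Yadkori, P. Bartlett, V. Kanade, Y. Seldin, C. Szepesvári. Online learning in Markov decision processes with adversarially chosen transition probability distributions. NeurIPS, 2013.
- M. Alekhnovich. More on average case vs approximation complexity. FOCS, 2003.
- P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. SIAM J. Comput., 2002.
- Y. Bai, C. Jin, T. Yu. Near-optimal reinforcement learning with self-play. NeurIPS, 2020.
- B. Barak, A. Moitra. Noisy tensor completion via the sum-of-squares hierarchy. COLT, 2016.
- C. Beck, A. Jentzen, K. Kleinberg, T. Kruse. Nonlinear Monte Carlo methods with polynomial runtime for Bellman equations of discrete time high-dimensional stochastic optimal control problems. Preprint, 2023.
- M. Bowling, M. Veloso. Rational and convergent learning in stochastic games. IJCAI, 2001.
- Y. Cai, H. Luo, C.-Y. Wei, W. Zheng. Uncoupled and convergent learning in two-player zero-sum Markov games with bandit feedback. NeurIPS, 2023.
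- Y. Cai, H. Luo, C.-Y. Wei, W. Zheng. From average-iterate to last-iterate convergence in games: a reduction and its applications. Preprint, 2025.
- A. Daniely, N. Linial, S. Shalev-Shwartz. More data speeds up training time in learning halfspaces over sparse vectors. NeurIPS, 2013.
- C. Daskalakis, A. Deckelbaum, A. Kim. Near-optimal no-regret algorithms for zero-sum games. SODA, 2011.
- E. Even-Dar, S. Kakade, Y. Mansour. Online Markov decision processes. Math. Oper. Res., 2009.
- U. Feige. Relations between average case complexity and approximation complexity. STOC, 2002.
- M. Giles. Multilevel Monte Carlo path simulation. Oper. Res., 2008.
- S. Hoda, A. Gilpin, J. Peña, T. Sandholm. Smoothing techniques for computing Nash equilibria of sequential games. Math. Oper. Res., 2010.
- T. Jin, J. Liu, C. Rouyer, W. Chang, C.-Y. Wei, H. Luo. No-regret online reinforcement learning with adversarial losses and transitions. NeurIPS, 2023.
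- M. Kearns, Y. Mansour, A. Ng. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. Machine Learning, 2002.
- N. Kocurek, P. Manohar. Spectral refutations of semirandom $k$-LIN over larger fields. APPROX/RANDOM, 2025.
- J. Liu, H. Luo, L. Ratliff, Z. Zhang. Near-optimal $\sqrt K$-regret for online learning in uninformed Markov games. arXiv:2611.01649, 2026.
- Q. Liu, Y. Wang, C. Jin. Learning Markov games with adversarial opponents: efficient algorithms and fundamental limits. ICML, 2022.
- G. Radanovic, R. Devidze, D. Parkes, A. Singla. Learning to collaborate in Markov decision processes. ICML, 2019.
- Y. Syed, G. Wang. Optimal randomized multilevel Monte Carlo for repeatedly nested expectations. ICML, 2023.
- Y. Tian, Y. Wang, T. Yu, S. Sra. Online learning in unknown Markov games. ICML, 2021.
- C.-Y. Wei, C.-W. Lee, M. Zhang, H. Luo. Last-iterate convergence of decentralized optimistic gradient descent/ascent in infinite-horizon competitive Markov games. COLT, 2021.
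- Y. Ye. The simplex and policy-iteration methods are strongly polynomial for the Markov decision problem with a fixed discount rate. Math. Oper. Res., 2011.
- Y. Zhang. Fast last-iterate convergence in zero-sum Markov games with bandit feedback. arXiv:2610.05968, 2026.
- M. Zinkevich, M. Johanson, M. Bowling, C. Piccione. Regret minimization in games with incomplete information. NeurIPS, 2007.

## Appendix A. Proof for Step 1: Bounding the Increments

Throughout, $\mathbb E_{s'}$ is over $s'\sim\bar p(\cdot|s,a)$, where $s$ is the last state of $u$. By (1),
$$\mathbb E_{s'}L_t(uas')=L_t(u),\qquad\mathbb E_{s'}L_t(uas')^2\le\kappa L_t(u)^2. \tag{4}$$
Let $\bar{\mathbb E}_\pi$ denote expectation over the histories $u_0,u_1,\dots$ generated by $\rho$, $\pi$ and $\bar p$. Let $\mathbb E_{\pi,t}$ denote the same with $p_t$ in place of $\bar p$. For every function $g$,
$$\bar{\mathbb E}_\pi\big[L_t(u_j)\,g(u_j,a_j)\big]=\mathbb E_{\pi,t}\,g(u_j,a_j),\qquad\bar{\mathbb E}_\pi L_t(u_j)^2\le\kappa^j. \tag{5}$$

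The soft minimum is monotone, commutes with adding a constant, and vanishes at the zero vector. It is therefore 1-Lipschitz in the maximum norm. It also satisfies
$$\operatorname{smin}_j(v)\le\min_av(a)+\lambda_j\ln|\mathcal A|. \tag{6}$$
Note that $Q_0=0$ and $\Phi_0=0$. Write $\Delta Q_t=Q_t-Q_{t-1}$ and $\Delta\Phi_t=\Phi_t-\Phi_{t-1}$.

**Lemma 6.** *Both $\Delta Q_t(u,a)$ and $\Delta\Phi_t(u)$ lie in $[0,HL_t(u)]$.*

*Proof.* We use backward induction on the depth. At depth $h$ we have $\Delta\Phi_t=0$. At a smaller depth,
$$\Delta Q_t(u,a)=L_t(u)\sigma_t(s,a)+\gamma\,\mathbb E_{s'}\Delta\Phi_t(uas'). \tag{7}$$
By the induction hypothesis and (4), this lies between $0$ and $(1+\gamma H)L_t(u)=HL_t(u)$. The same bounds pass to $\Delta\Phi_t(u)$, because the soft minimum is monotone and commutes with constants. ∎

## Appendix B. Proof for Step 2: Regret of the Ideal Policies

**Lemma 7.** *For every policy $\pi$,*
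$$\sum_{t=1}^T\big(V^h(\pi^\circ_t,y_t)-V^h(\pi,y_t)\big)\le2H\sqrt T\,\ln|\mathcal A|\sum_{j<h}(\gamma\sqrt\kappa)^j.$$

*Proof.* Let $|u|=j<h$. By the definition of $\pi_t^\circ$, Hoeffding's lemma and Lemma 6,
$$
\begin{aligned}
\Delta\Phi_t(u)&=-\lambda_j\ln\mathbb E_{a\sim\pi^\circ_t(\cdot|u)}e^{-\Delta Q_t(u,a)/\lambda_j}\\
&\ge\mathbb E_{a\sim\pi^\circ_t(\cdot|u)}\Delta Q_t(u,a)-\frac{H^2L_t(u)^2}{8\lambda_j}.
\end{aligned}
$$
Substitute (7), unroll from depth $0$ to depth $h$, and apply (5):
$$
\begin{aligned}
\mathbb E_{s_0\sim\rho}\Delta\Phi_t(s_0)&\ge\sum_{j<h}\gamma^j\,\bar{\mathbb E}_{\pi_t^\circ}\Big[L_t(u_j)\sigma_t(s_j,a_j)-\frac{H^2L_t(u_j)^2}{8\lambda_j}\Big]\\
&\ge V^h(\pi^\circ_t,y_t)-\sum_{j<h}\gamma^j\frac{H^2\kappa^j}{8\lambda_j}.
\end{aligned}
$$
Since $TH^2\kappa^j=\lambda_j^2$, summing over $t$ gives
$$\sum_tV^h(\pi_t^\circ,y_t)\le\mathbb E_{s_0\sim\rho}\Phi_T(s_0)+\frac18\sum_{j<h}\gamma^j\lambda_j.$$

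On the other hand, (6) gives $\Phi_T(u)\le\mathbb E_{a\sim\pi(\cdot|u)}Q_T(u,a)+\lambda_j\ln|\mathcal A|$. Unrolling this inequality with (2) and (5),
$$\mathbb E_{s_0\sim\rho}\Phi_T(s_0)\le\sum_tV^h(\pi,y_t)+\ln|\mathcal A|\sum_{j<h}\gamma^j\lambda_j.$$
The last two displays prove the lemma, because $1/8\le\ln|\mathcal A|$. ∎

## Appendix C. Proof for Step 3: Estimating the Ideal Policies

Fix an episode $t$, and abbreviate $Q=Q_{t-1}$ and $\Phi=\Phi_{t-1}$. Define $W(u)=H\sum_{\tau<t}L_\tau(u)$. By Lemma 6, (4) and Minkowski's inequality,
$$0\le\Phi(u)\le W(u),\qquad\mathbb E_{s'}W(uas')=W(u),\qquad\mathbb E_{s'}W(uas')^2\le\kappa W(u)^2. \tag{8}$$
Let $K=5\sqrt{|\mathcal A|\kappa}$. For a random variable $X$, write $\|X\|_2=(\mathbb EX^2)^{1/2}$.

**Lemma 8.** *For all $m\ge0$ and $|u|\le h$,*
$$\|\widehat\Phi_m(u)-\Phi(u)\|_2\le K^{h-|u|}\,2^{-m}\,W(u).$$
*If $m\ge1$ and $|u|<h$, the same bound holds for $\big\|\max_a|\widehat Q_m(u,a)-Q(u,a)|\big\|_2$.*

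*Proof.* The error is zero when $|u|=h$, and it is at most $W(u)$ when $m=0$. For the other cases we use backward induction on $|u|$. Put $U=K^{h-|u|-1}W(u)$ and fix an action $a$.

*Bias.* Since $\widehat\Phi_0=0$, the expectations telescope to $\sum_i\mathbb EY_i=\mathbb E\,\widehat\Phi_m(uas')$. By the induction hypothesis and (8),
$$|\mathbb E\,\widehat Q_m(u,a)-Q(u,a)|\le K^{h-|u|-1}2^{-m}\,\mathbb E_{s'}W(uas')=2^{-m}U.$$

*Variance.* Condition on $s'$ and compare both terms of a copy with $\Phi(uas')$. By the induction hypothesis, the copy has conditional norm at most $3\cdot2^{-i}K^{h-|u|-1}W(uas')$. By (8), its second moment is at most $9\cdot4^{-i}\kappa U^2$. All copies are independent, so
$$\operatorname{Var}\widehat Q_m(u,a)\le\sum_{i=1}^m\frac{9\cdot4^{-i}\kappa U^2}{16^{m-i}}=9\kappa\,4^{-m}U^2\sum_{i=1}^m4^{-(m-i)}\le12\kappa\,4^{-m}U^2.$$

We bound the largest squared deviation from the mean by the sum over actions. This gives
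$$\big\|\max_a|\widehat Q_m(u,a)-Q(u,a)|\big\|_2\le\big(1+\sqrt{12|\mathcal A|\kappa}\big)2^{-m}U\le K2^{-m}U.$$
The bound for $\widehat\Phi_m(u)$ follows because the soft minimum is 1-Lipschitz. ∎

**Lemma 9.** *Computing $\widehat\Phi_m(u)$ takes at most $(5|\mathcal A|)^{h-|u|}32^m$ calls of $\widehat\Phi$ in total.*

*Proof.* The claim is clear when $m=0$ or $|u|=h$. Otherwise let $d=h-|u|$. By induction on $d$, the number of calls is at most
$$1+|\mathcal A|\sum_{i=1}^m16^{m-i}\cdot2\,(5|\mathcal A|)^{d-1}32^i\le1+4|\mathcal A|(5|\mathcal A|)^{d-1}32^m\le(5|\mathcal A|)^d32^m.\qquad∎$$

## Appendix D. Combining Lemmas to Show No Regret

*Proof of Theorem 1.* The algorithm uses fresh randomness at each step. Its behavior in episode $t$ is therefore a policy $\pi_t$, obtained by averaging over that randomness. Both $\pi_t$ and $\pi_t^\circ$ are determined by the earlier induced MDPs. It thus suffices to treat a fixed sequence, and the adaptive case follows.

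Changing the logits of a softmax by at most $x$ in each coordinate changes the distribution by at most $x$ in total variation. By Lemma 8, for $|u|=j<h$,
$$\mathrm{TV}\big(\pi_t(\cdot|u),\pi_t^\circ(\cdot|u)\big)\le K^h2^{-M}W(u)/\lambda_j.$$
By (5) and the Cauchy–Schwarz inequality,
$$\mathbb E_{\pi_t^\circ,t}W(u_j)=H\sum_{\tau<t}\bar{\mathbb E}_{\pi_t^\circ}\big[L_t(u_j)L_\tau(u_j)\big]\le HT\kappa^j.$$
Couple the trajectories of $\pi_t$ and $\pi^\circ_t$ in the MDP of episode $t$. The probability that they differ in the first $h$ steps is at most
$$K^h2^{-M}\sum_{j<h}\frac{HT\kappa^j}{\lambda_j}\le h\,(K\sqrt\kappa)^h\sqrt T\,2^{-M}\le\frac1T.$$
Hence $V(\pi_t,y_t)\le V^h(\pi_t^\circ,y_t)+H/T+\gamma^hH$. Together with Lemma 7 and $V^h\le V$, this proves (3).

Each call updates at most $T$ likelihood ratios and uses $O(|\mathcal A|T)$ operations apart from its recursive calls. There are at most $hT$ decisions, and $32^M=(|\mathcal A|\kappa)^{O(h)}T^{O(1)}$. The operation count now follows from Lemma 9.

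Finally, take $\kappa=N$ and $h=\lceil\log_NT\rceil$. Then
$$N^h\le NT,\qquad h\ln|\mathcal A|\le\ln(NT),\qquad\gamma^hT\le T^{1-\alpha}.$$
For $j<h$ we have $N^j\le T$, so
$$\sqrt T(\gamma\sqrt N)^j=\sqrt T\,N^{j(1/2-\alpha)}\le T^\beta. \tag{9}$$
Thus (3) is at most $2H\ln(NT)T^\beta+2HT^\beta\le4H\ln(NT)T^\beta$, and the operation count is $(NT)^{O(1)}$. ∎

The proof uses only (1) and $\sigma_t\in[0,1]$. The bound also remains valid if the algorithm is stopped before episode $T$.

Finite precision is sufficient. Each call enters its parent through a 1-Lipschitz function with coefficient at most one, so rounding errors grow at most linearly in the number of calls. With polynomially many bits, the algorithm therefore runs in polynomial time on a Turing machine, at the cost of an additive constant in the regret.

## Appendix E. Analysis on Lower Bounds

Every learner has exponent at least $1/2$. To see this, consider one step of matching pennies, with actions read modulo $2$, followed by a lossless absorbing state. Let the opponent toss a fair coin in each episode. The learner loses $T/2$ in expectation, while the better action in hindsight loses $T/2-\Omega(\sqrt T)$. It remains to prove the bounds that involve $\alpha$.

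### E.1 The Writing Game

Both players have actions $\{0,\dots,N-1\}$. Let $n\ge2$ be a power of two and let $\ell=\lceil\log_Nn\rceil$. A *word* is a string of $\ell$ actions. We identify $n$ of the words with $[n]$.

The game $G(k,n)$ has rounds $r=0,\dots,k$. A state records the round, a word called the *address*, one partial word for each player, and a bit $f$. Initially the address is a fixed word, the partial words are empty, and $f=0$. Each round has $\ell+1$ steps.

1. In each of the first $\ell$ steps, each player's action is appended to its own partial word.
2. In the last step, the *update*, the bit $f$ is replaced by the opponent's action modulo $2$. The opponent's word becomes the new address, and both partial words are erased.

After round $k$, the learner pays $f$ and the game moves to a lossless absorbing state. The only loss thus occurs at step $d=(k+1)(\ell+1)$. A stationary opponent can make the new bit any function of the round, the old bit and the learner's word.

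For fixed $k$ and large $n$,
$$S\le2(k+2)(\ell+1)N^{3\ell}+1\le n^4,\qquad\gamma^d\ge\gamma^{2(k+1)}n^{-\alpha(k+1)}.$$

**Lemma 10.** *Consider either notion of regret, and a learner whose expected regret is at most $cS^cT^\theta$. Let $\mu>0$. Suppose that for arbitrarily large $k$ there are infinitely many $n$ such that, with $T=\lfloor n^{\mu k}\rfloor$, some distribution over opponent sequences in $G(k,n)$ forces expected regret at least $\gamma^dT/8$. Then $\theta\ge1-\alpha/\mu$.*

*Proof.* For these $k$ and $n$,
$$\gamma^{2(k+1)}n^{-\alpha(k+1)}T/8\le c\,n^{4c}\,T^\theta.$$
Taking logarithms and letting $n\to\infty$ gives $(1-\theta)\mu k\le\alpha(k+1)+4c$. Now let $k\to\infty$. ∎

### E.2 Proof of Theorem 2(i)

Let $T=n^k$. In each episode, the opponent draws a uniform tuple in $[n]^k$ and a uniform bit $z$. It writes the tuple during rounds $0,\dots,k-1$. At the last update it sets $f$ to $z$ plus the first symbol of the learner's last word, modulo $2$. All its other actions are $0$.

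The bit $z$ is independent of everything the learner has seen before the last update. The learner therefore pays with probability $1/2$.

A history-dependent policy can read the tuple from the history and answer with the majority value of $z$ among the episodes having that tuple. It pays nothing in an episode whose tuple occurs only once, and it pays in at most half of the other episodes. An episode's tuple occurs only once with probability $(1-1/T)^{T-1}\ge1/e$. The expected regret is thus at least $\gamma^dT/(2e)\ge\gamma^dT/8$, and Lemma 10 applies with $\mu=1$. ∎

### E.3 Proof of Theorem 2(ii)

Fix $\delta$, and take $k$ as in Assumption 1. Set $\mu=1-\delta$ if $q=n$, and $\mu=(1-\delta)/2$ if $q=2$. Let $T=\lfloor n^{\mu k}\rfloor$, which is at most the number of available equations. Identify $q$ of the words with $\mathbb F_q$, and read any other word of the learner as $0$. Fix a nonzero $\mathbb F_2$-linear map $\varphi:\mathbb F_q\to\mathbb F_2$.

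We turn the $t$-th equation $(i_1,\dots,i_k;\,c_1,\dots,c_k;\,z)$ into a stationary policy $y_t$.

- In round $r<k$, the opponent writes $i_{r+1}$.
- At the update of round $r\ge1$, it adds $\varphi(c_rv_r)$ to $f$, where $v_r$ is the learner's word in that round. In round $k$ it also adds $\varphi(z)$.
- All its other actions are $0$.

The final bit is then $\varphi\big(z+\sum_{r=1}^kc_rv_r\big)$.

Given a polynomial-time learner, consider the following test. Simulate the learner against $y_1,\dots,y_T$, revealing each induced MDP after its episode. Output the final bit of a uniformly random episode. For fixed $k$, this takes $\mathrm{poly}(n)$ time.

Under the null distribution, $\varphi(z)$ is a fair coin independent of the words written in its episode. The test therefore outputs $1$ with probability exactly $1/2$.

Under the planted distribution, consider the policy that writes $\zeta_i$ whenever the address is $i$. It is stationary, since the state contains the address and the position within the word. The field has characteristic two, so this policy's final bit is $\varphi(e)$, which equals $1$ with probability $1/4$. Hence the test outputs $1$ with probability at most
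$$\frac14+\frac{\mathbb E\,\mathrm{Reg}_T^{\rm stat}}{\gamma^dT}.$$

By Assumption 1, the advantage is below $1/8$ for infinitely many $n$. For these $n$, the expected regret is at least $\gamma^dT/8$. Lemma 10 gives $\theta\ge1-\alpha/\mu$, and letting $\delta\to0$ proves both claims. ∎

## Appendix F. Analysis on Estimation

### F.1 Proof of Proposition 3

(i) Clip the estimated losses to $[0,1]$. Replace each estimated transition distribution by an $\ell_1$-closest distribution bounded entrywise by $N\bar p(\cdot|s,a)$. The true distribution is feasible, so the replacement is within $\varepsilon$ of it in total variation. Theorem 1 applies to the resulting MDPs. By coupling, the value of any policy in the true and the modified MDP differs by at most
$$\sum_{j\ge0}\gamma^j(j+1)\varepsilon=\varepsilon H^2.$$
This error is paid once for the learner and once for the comparator in each episode.

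(ii) Let $h=\lceil\log_NT\rceil$. Maintain weights $\omega(s'|s,a)$, initially $1/(hS)$, and run Algorithm 1 with $\bar p$ proportional to $\omega$ and $\kappa=(1+2/h)N$. Whenever a revealed $p_t$ exceeds $\omega$ in some entries, raise those entries to $(1+1/h)p_t$ and restart. At all times,
$$\sum_{s'}\omega(s'|s,a)\le\frac1h+\Big(1+\frac1h\Big)\sum_{s'}\max_bp(s'|s,a,b)\le\kappa.$$
So (1) holds in every episode that does not cause a restart.

Since $\kappa^j\le e^2N^j$ for $j\le h$, each phase has regret $O(H\ln(NT)T^\beta)$, including at most $H$ for its last episode. Each raise multiplies an entry by more than $1+1/h$, and entries never exceed $2$. There are therefore $O(S^2Nh\log(2hS))$ phases. ∎

### F.2 Proof of Theorem 4

**Upper bound.** Let $h=\lceil\log_NT\rceil$. Take as experts the $|\mathcal A|^{Sh}$ maps $g:\{0,\dots,h-1\}\times\mathcal S\to\mathcal A$. On the first $h$ steps, every stationary policy is a mixture of experts, with weights that do not depend on the opponent. It therefore suffices to compete with the experts.

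Run exponential weights, and play an expert drawn from the current distribution $w_t$. Let $E_j$ be the set of experts that agree with the observed actions at steps $0,\dots,j$. Use the loss estimator
$$\hat\ell_t(g)=\sum_{j<h}\gamma^j\sigma(s_j,a_j,b_j)\frac{\mathbf 1[g\in E_j]}{w_t(E_j)}.$$
The sequence $(s_0,a_0,\dots,s_j,a_j)$ has probability $w_t(E_j)\,\rho(s_0)\prod_{i<j}p_t(s_{i+1}|s_i,a_i)$. It follows that, given the past,
$$\mathbb E\,\hat\ell_t(g)=V^h(g,y_t),\qquad\mathbb E\,[1/w_t(E_j)]=|\mathcal A|^{j+1}.$$
By Minkowski's inequality,
$$\Big(\mathbb E\sum_gw_t(g)\hat\ell_t(g)^2\Big)^{1/2}\le\sum_{j<h}\gamma^jN^{(j+1)/2}.$$
The standard second-moment bound for exponential weights with nonnegative losses (see Auer et al., 2002), with the optimal learning rate, now gives
$$\mathbb E\,\mathrm{Reg}_T^{\rm stat}\le\sqrt{2TSh\ln N}\,\sum_{j<h}\gamma^jN^{(j+1)/2}+\gamma^hHT.$$
By (9), this is $\widetilde O\big((\sqrt{SN}+H)\,T^\beta\big)$.

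**Statistical lower bound.** Use $G(k,n)$ with $T=n^k$, and draw a uniform secret $(v_0^\star,\dots,v_k^\star)\in[n]^{k+1}$. Let $F_r$ indicate that, in the current episode, the learner's word differed from the secret word in some round up to $r$.

In each episode the opponent draws fresh uniform bits $\xi_0,\dots,\xi_{k-1}$ and puts $\xi_k=0$. At the update of round $r$, it sets $f=F_r\oplus\xi_r$. All its other actions are $0$. This policy is stationary, because $F_{r-1}$ can be recovered from the old bit and $\xi_{r-1}$.

The stationary policy that writes the secret never pays. The learner sees only fair coins, followed by one bit telling it whether its whole guess was correct. Until its first success, its run can be coupled with a run in which every guess is rejected, and that run is independent of the secret. The learner therefore ever succeeds with probability at most $T/n^{k+1}\le1/2$. Its expected regret is at least $\gamma^dT/2$, and Lemma 10 applies with $\mu=1$. Together with the bound $1/2$ from Appendix E, this shows that the optimal exponent is $\beta$.

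**Computational lower bound.** Consider the game with states $(r,i,f)\in[k]\times[n]\times\{0,1\}$, started at $(1,i,0)$ with $i$ uniform. Actions $a,b$ lead from $(r,i,f)$ to $(r+1,\,i',\,f+a+b\bmod2)$, where $i'$ is uniform. After round $k$, the learner pays the resulting bit and the game is absorbed without further loss. Thus $S=2kn+3$, and the loss is discounted by $\gamma^k$.

Draw a uniform secret $\zeta\in\mathbb F_2^n$. In each episode, the opponent draws $e\sim\mathrm{Bernoulli}(1/4)$ and uniform bits $\xi_1,\dots,\xi_k$ subject to $\bigoplus_r\xi_r=e$. It plays $\zeta_i\oplus\xi_r$ at $(r,i,f)$. The stationary policy that plays $\zeta_i$ has final bit $e$.

The visited indices $i_1,\dots,i_k$ are independent and uniform, whatever the learner does. Given these indices and $z=e\oplus\bigoplus_r\zeta_{i_r}$, the opponent's realized actions are uniform subject to having parity $z$. An episode can therefore be simulated exactly from one planted equation over $\mathbb F_2$, without knowing $\zeta$. If the same simulation is run on a null equation, the final bit is a fair coin.

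Apply $\mathrm{LIN}(2)$ with $\delta=1/2$, and let $T=\lfloor n^{k/4}\rfloor$. As in Appendix E.3, the test that outputs the final bit of a random episode shows that every polynomial-time learner has expected regret at least $\gamma^kT/8$ for infinitely many $n$. A bound $cS^cT^\theta$ then forces $(1-\theta)k/4\le c$. Since $k$ can be arbitrarily large, $\theta\ge1$. The exponent $1$ is attained by any learner. ∎

## Appendix G. Analysis on Rationality and Convergence

We use the following results of Wei et al. (2021, Theorems 1 and 2 and Section 3.2), with zero estimation error and an admissible step size $\eta=1/\mathrm{poly}(S,N,H)$. In iteration $i$ of their algorithm, Player 1 holds stationary policies $\hat x_i,x_i$ and Player 2 holds $\hat y_i,y_i$. Player 1's update needs only its own variables and the MDP induced by $y_i$, and symmetrically for Player 2.

In self-play,
$$\sum_{i\le I}\Big(\max_yV(\hat x_i,y)-\min_xV(x,\hat y_i)\Big)\le D(I)$$
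for a known nondecreasing function $D(I)=\mathrm{poly}(S,N,H)\sqrt{I\log(I+1)}$. Moreover, the squared distance of $(\hat x_i,\hat y_i)$ to the equilibrium set is $O(1/i)$. Against a fixed stationary opponent, the same two bounds hold for the suboptimality of $\hat x_i$ and for its squared distance to the set of best responses.

*Proof of Theorem 5.* We spend two episodes on iteration $i$. The player first plays $\hat x_i$ and then $(1-i^{-2})\hat x_i+i^{-2}x_i$, mixing state by state. The induced MDP is linear in the opponent's policy. In self-play, the player can therefore recover the MDP induced by $y_i$ by linear extrapolation from the two it has seen, and it feeds the result to OGDA. This use of linearity follows Cai et al. (2025). Against a fixed opponent, the extrapolation returns that opponent's MDP.

The player also monitors
$$R_t=\sum_{\tau\le t}\Big(V(\pi_\tau,y_\tau)-\min_\pi V(\pi,y_\tau)\Big),$$
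which is computable from the induced MDPs in $\mathrm{poly}(S,N,H)$ operations per episode (Ye, 2011). As soon as $R_t>2D(t)+4H^2$, it switches permanently to Algorithm 1, restarted on epochs of doubling length. Such switching rules are standard (Daskalakis et al., 2011).

Changing a policy by at most $i^{-2}$ in total variation at every state changes any value by at most $H^2i^{-2}$. In self-play, and also against a fixed opponent, we therefore have
$$R_t\le2D(t)+2H^2\sum_{i\ge1}i^{-2}\le2D(t)+4H^2.$$
So no switch occurs, and the policies played are within $O(t^{-2})$ of the OGDA iterates. This proves (ii) and (iii).

Against any opponent, $R_t$ bounds the regret against all policies over the first $t$ episodes. The regret up to the switch is thus at most $2D(T)+4H^2+H$. After the switch, summing Theorem 1 over the epochs gives $O(HT^\beta\log(NT))$. This proves (i). ∎

## Appendix H. Linear Tests Do Not Violate $\mathrm{LIN}(n)$

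**Lemma 11.** *Let $q=n$, $\delta k\ge4$ and $T\le n^{(1-\delta)k}$. With probability $1-O(1/n)$, every set of at most $r_0=n^{\delta/2}/(2k)$ of the $T$ equations has linearly independent left-hand sides.*

*Proof.* Fix $r\le r_0$ equations and nonzero multipliers for them, in one of at most $(Tn)^r$ ways. Partition the $kr$ index positions according to which indices are equal. There are at most $(kr)^{kr}$ partitions, and one with $b$ blocks occurs with probability at most $n^{b-kr}$.

Given the indices, the coefficients in each block cancel with probability at most $1/(n-1)\le2/n$, independently across blocks. The combination thus vanishes with probability at most $(2kr/n)^{kr}$. A union bound gives total probability at most
$$\sum_{1\le r\le r_0}\big(n^{1-\delta k}(2kr)^k\big)^r\le\sum_{r\ge1}n^{-r}=O(1/n).\qquad∎$$

On this event, any $r_0$ or fewer of the planted right-hand sides are jointly uniform. A linear combination of more than $r_0$ of them contains a uniform noise term, except with probability at most $2^{-r_0}$. Every nontrivial linear test of the right-hand sides therefore has bias $2^{-n^{\Omega(1)}}$.
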